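# A Short Proof of the Minimax Lower Bound for Subspace Estimation on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a random bipartite graph whose $n_1\times n_2$ connectivity matrix has entries in $[0,p]$, rank $r$, and $r$-th singular value at least $\sigma$. Zhou, Zhou, Li and Zhang found the minimax rate for estimating the projection onto the column space of this matrix. We give a short, self-contained proof of their lower bound. If $r\le n_2$, $100r\le n_1$ and $32r\sigma^2\le n_1n_2p^2$, we show that every estimator has worst-case squared Frobenius risk at least $\frac{r}{24}\cdot\frac{n_1p}{n_1p+\sigma^2}$, and we deduce the corresponding bound in operator norm. The proof consists of a one-dimensional integration by parts, a second moment computation and the Cauchy–Schwarz inequality. For completeness, we also derive the matching upper bound for $n_1\ge n_2$ from the concentration theorem of Le, Levina and Vershynin.

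## 1 Introduction

We observe the adjacency matrix $\mathbf A\in\{0,1\}^{n_1\times n_2}$ of a bipartite graph, with independent entries

$$\mathbf A_{ij}\sim \mathrm{Ber}(\mathbf M_{ij}).$$

The goal is to estimate the orthogonal projection $\mathbf P_{\mathbf M}$ onto the column space of $\mathbf M$. For $p\in(0,1]$, an integer $r\ge1$ and $\sigma>0$, the parameter space is

$$\mathbf\Theta_2=\mathbf\Theta_2(n_1,n_2,p,r,\sigma)=\big\{\mathbf M\in[0,p]^{n_1\times n_2}:\ \operatorname{rank}(\mathbf M)=r,\ \sigma_r(\mathbf M)\ge\sigma\big\}.$$

Zhou, Zhou, Li and Zhang [12] showed that the minimax squared Frobenius risk has order $r\min\{1,n_1p/\sigma^2\}$ when $n_1\ge n_2$ and both $r/n_1$ and $r\sigma^2/(n_1n_2p^2)$ are below a small constant. The main work is the lower bound, their Theorem 5. Its proof perturbs an orthogonal design by random signs and restricts the prior to a good event, which is controlled by random matrix inequalities. It then bounds $\sigma_r(\mathbf M)$ on that event, expands $\operatorname{tr}(\mathbf P_{\mathbf M}\mathbf P_{\mathbf M'})$ in the perturbation, and compares the Bayes risks of the restricted and unrestricted priors. The case $r=1$ has a separate construction.

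Two observations remove all of these steps.

1. Adding rows to a matrix cannot decrease its $r$-th singular value. We fix some rows so that they alone give $\sigma_r(\mathbf M)\ge\sigma$. The other rows are then unconstrained, and a product prior lies in $\mathbf\Theta_2$ with probability one.

2. The projection does not have to be expanded. Let $\mathbf X$ be a matrix whose columns span the column space, and let $\mathbf S$ be the posterior score of $\mathbf X$. We correlate the estimation error with $\mathbf S\mathbf X^\top+\mathbf X\mathbf S^\top$. The identity $\mathbf P_{\mathbf M}\mathbf X=\mathbf X$ then eliminates the nonlinear dependence of $\mathbf P_{\mathbf M}$ on $\mathbf X$.

The resulting argument treats $r=1$ and $r>1$ together, and it uses the same entrywise prior at every signal strength. We do not discuss the results of [12] on estimating $\mathbf M$ itself.

### 1.1 Related work

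Lower bounds for subspace estimation in Gaussian models are usually obtained from packings of the Grassmann manifold and Fano's inequality [1, 2, 7]. Such packings need not respect the constraint $\mathbf M\in[0,p]^{n_1\times n_2}$. From [12] we keep the idea of repeating a block of columns to adjust the signal strength, as well as the use of a bounded orthogonal design and independent random entries. Hadamard matrices were used by Yan and Levin [11] for network lower bounds in the $(2,\infty)$ norm.

Correlating the error with the posterior score and applying Cauchy–Schwarz is the method of van Trees [6], developed in multivariate form by Gill and Levit [3]. Our key inequality is of this type, and we prove it directly. The closest use of the method that we know is by Wahl [8, 9], who obtained lower bounds for principal subspaces with priors on the orthogonal group. His arguments use equivariance of the model under that group, which the Bernoulli model lacks. Our contribution is the combination of the fixed rows with the statistic in observation 2, which works with an entrywise prior.

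### 1.2 Notation

We write $\sigma_i(\cdot)$ for the $i$-th largest singular value, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\langle\mathbf U,\mathbf V\rangle=\operatorname{tr}(\mathbf U^\top\mathbf V)$. The matrices of ones and zeros are $\mathbf 1$ and $\mathbf O$, and $\succeq$ is the positive semidefinite order. The symbols $\lesssim$ and $\asymp$ hide absolute constants. An estimator $\hat{\mathbf P}$ is any function of $\mathbf A$ with values in $\mathbb R^{n_1\times n_1}$. It need not be a projection.

## 2 Main Results

### 2.1 Lower bound

**Theorem 1.** *Suppose that*

$$r\le n_2,\qquad 100r\le n_1,\qquad 32r\sigma^2\le n_1n_2p^2. \tag{1}$$

*Then there is a prior $\pi$ on $\mathbf\Theta_2(n_1,n_2,p,r,\sigma)$ such that every estimator $\hat{\mathbf P}$ satisfies*

$$\mathbb E_\pi\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm F}^2\ \ge\ \frac r{24}\cdot\frac{n_1p}{n_1p+\sigma^2}, \tag{2}$$

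$$\mathbb E_\pi\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm op}^2\ \ge\ \frac 1{96}\cdot\frac{n_1p}{n_1p+\sigma^2}. \tag{3}$$

*In particular, the same bounds hold for the minimax risks over $\mathbf\Theta_2$.*

The first condition in (1) is needed for $\mathbf\Theta_2$ to be nonempty. So is the third, up to the factor 32, because $r\sigma_r^2(\mathbf M)\le\|\mathbf M\|_{\rm F}^2\le n_1n_2p^2$.

**Remark 1.** We compare with Theorem 5 of [12] in the form established in Appendix E of its supplement. The assumptions there are $C_0r\le n_1$ and $r\sigma_*^2\le n_1n_2p^2/C_0$ for a sufficiently large $C_0$. The signal level $\sigma_*$ is rounded to some $\sigma\in[\sigma_*,\sqrt2\sigma_*]$, and the Frobenius Bayes risk is bounded below by

$$\frac r{50}\min\Big\{1,\ \frac{1.05\,n_1p}{\sigma^2}\Big\}.$$

With $C_0=100$ and $r\le n_2$, condition (1) holds at both $\sigma_*$ and $\sigma$. Since $24(1+t)\le 49.2\max\{1,t/1.05\}$ for all $t\ge0$, the bound (2) implies the one above, including its constants.

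### 2.2 Upper bound

For completeness we include the matching upper bound, as in Theorem 4 of [12]. The argument is standard, and its probabilistic input is the theorem of [4] that is also used in [12].

Let $\mathbf A_{\rm re}$ be obtained from $\mathbf A$ by deleting all edges at the $\lfloor10/p\rfloor$ vertices of largest degree, or at all vertices if there are fewer. For a matrix $\tilde{\mathbf A}$, let $\hat{\mathbf P}(\tilde{\mathbf A})$ be the projection onto a choice of its top $r$ left singular vectors.

**Theorem 2.** *Let $\mathbf M\in\mathbf\Theta_2$. For every $\tilde{\mathbf A}\in\mathbb R^{n_1\times n_2}$,*

$$\frac{\|\hat{\mathbf P}(\tilde{\mathbf A})-\mathbf P_{\mathbf M}\|_{\rm F}}{\sqrt{2r}}\le\|\hat{\mathbf P}(\tilde{\mathbf A})-\mathbf P_{\mathbf M}\|_{\rm op}\le\min\Big\{1,\frac{2\|\tilde{\mathbf A}-\mathbf M\|_{\rm op}}{\sigma}\Big\}. \tag{4}$$

*If $n_1\ge n_2$, then $\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}\lesssim\sqrt{n_1p}$ with probability at least $1-n_1^{-1}$.*

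Inequality (4) applies to any regularization of $\mathbf A$ and, after transposition, to the row space.

When $n_1\ge n_2$ we have $\sigma^2\le n_1n_2p^2\le n_1^2p$. Hence the failure probability $n_1^{-1}$ is at most $\min\{1,n_1p/\sigma^2\}$, and the two theorems give the minimax rates.

**Corollary 1.** *If $n_1\ge n_2$ and (1) holds, then*

$$\inf_{\hat{\mathbf P}}\sup_{\mathbf M\in\mathbf\Theta_2}\mathbb E\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm F}^2\asymp r\min\Big\{1,\frac{n_1p}{\sigma^2}\Big\},\qquad \inf_{\hat{\mathbf P}}\sup_{\mathbf M\in\mathbf\Theta_2}\mathbb E\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm op}^2\asymp \min\Big\{1,\frac{n_1p}{\sigma^2}\Big\}.$$

## A Proof of Theorem 1

We begin with a computation for a single entry.

**Lemma 1.** *Let $k\ge1$ be an integer. Let $x$ have density $30x^2(1-x)^2$ on $(0,1)$, and given $x$ let $N\sim\mathrm{Bin}(k,px)$. Define*

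$$w_N(x)=x^2(1-x)^2(px)^N(1-px)^{k-N},\qquad s=\frac{w_N'(x)}{w_N(x)},\qquad J=40+5kp.$$

*Then $\mathbb E[s\mid N]=0$, $\ \mathbb E[sx\mid N]=-1$, $\ \mathbb Ex^2=2/7$ and $\mathbb Es^2\le J$.*

*Proof.* The posterior density of $x$ is proportional to $w_N$, a polynomial that vanishes at $0$ and $1$. Therefore $\int_0^1w_N'=0$ and $\int_0^1xw_N'=-\int_0^1w_N$, which are the first two claims. The third is $30\int_0^1x^4(1-x)^2dx=2/7$. Finally,

$$s=\frac{2(1-2x)}{x(1-x)}+\frac{N-kpx}{x(1-px)}.$$

Given $x$, the last term has mean zero and variance $kp/(x(1-px))\le kp/(x(1-x))$. Hence

$$\mathbb Es^2\le120\int_0^1(1-2x)^2dx+30kp\int_0^1x(1-x)\,dx=40+5kp.\qquad\square$$

Now we prove the theorem. Write $n=n_1$.

**Construction of the prior.** Let $m$ be the power of two with $n/4<m\le n/2$, and set

$$\ell=n-m,\qquad k=\Big\lceil\frac{4\sigma^2}{mp^2}\Big\rceil .$$

We have $kr\le n_2$. If $k=1$, this is assumed in (1). If $k\ge2$, then $k\le8\sigma^2/(mp^2)\le32\sigma^2/(np^2)\le n_2/r$.

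The Sylvester–Hadamard matrix of order $m$ is a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Its columns are orthogonal sign vectors, and the first consists of ones. Since $r<m$, we can let $\mathbf H$ consist of $r$ of the other columns. Then $\mathbf B=(\mathbf 1_{m\times r}+\mathbf H)/2$ has entries in $\{0,1\}$, and

$$\mathbf B^\top\mathbf B=\frac m4(\mathbf 1_{r\times r}+\mathbf I_r)\succeq\frac m4\mathbf I_r.$$

Let $\mathbf Y\in(0,1)^{\ell\times r}$ have i.i.d. entries with the density in Lemma 1. The prior $\pi$ is the law of

$$\mathbf M=p\,(\mathbf X,\dots,\mathbf X,\mathbf O)\in[0,p]^{n\times n_2},\qquad \mathbf X=\begin{pmatrix}\mathbf B\\ \mathbf Y\end{pmatrix},$$

where $\mathbf X$ is repeated $k$ times. For every $\mathbf Y$ we have $\mathbf X^\top\mathbf X\succeq\mathbf B^\top\mathbf B$. Thus $\mathbf M$ has rank $r$ and

$$\sigma_r^2(\mathbf M)=kp^2\sigma_r^2(\mathbf X)\ge kp^2m/4\ge\sigma^2,$$

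so $\mathbf M\in\mathbf\Theta_2$. Write $\mathbf P=\mathbf P_{\mathbf M}$, and note that $\mathbf P\mathbf X=\mathbf X$. All expectations below are under the joint law of $(\mathbf X,\mathbf A)$.

**For Frobenius norm.** Each entry $\mathbf X_{ij}$ governs its own $k$ entries of $\mathbf A$. Let $N_{ij}$ be their sum. Define $\mathbf S\in\mathbb R^{n\times r}$ by

$$\mathbf S_{ij}=0\quad(i\le m),\qquad \mathbf S_{ij}=\frac{w'_{N_{ij}}(\mathbf X_{ij})}{w_{N_{ij}}(\mathbf X_{ij})}\quad(i>m).$$

The prior and the likelihood both factor over $(i,j)$. Hence the pairs $(\mathbf X_{ij},\mathbf S_{ij})$ are independent, both unconditionally and given $\mathbf A$. For $i>m$, the posterior density of $\mathbf X_{ij}$ is proportional to $w_{N_{ij}}$.

Let $\mathbf x_j,\mathbf s_j$ be the $j$-th columns of $\mathbf X,\mathbf S$. Let $\mathbf D$ be the diagonal matrix with $m$ zeros followed by $\ell$ ones. Lemma 1 gives

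$$\mathbb E[\mathbf s_j\mathbf x_j^\top\mid\mathbf A]=-\mathbf D,\qquad j=1,\dots,r. \tag{5}$$

Consequently the matrix

$$\mathbf T=\mathbf S\mathbf X^\top+\mathbf X\mathbf S^\top+2r\mathbf D=\sum_{j=1}^r\big(\mathbf s_j\mathbf x_j^\top+\mathbf x_j\mathbf s_j^\top+2\mathbf D\big)$$

satisfies $\mathbb E[\mathbf T\mid\mathbf A]=\mathbf O$, and so $\mathbb E\langle\hat{\mathbf P},\mathbf T\rangle=0$ for every estimator. On the other hand, $\mathbf P$ is symmetric, $\mathbf P\mathbf X=\mathbf X$ and $\operatorname{tr}(\mathbf P\mathbf D)\le\operatorname{tr}\mathbf P=r$. Therefore

$$\langle\mathbf P,\mathbf T\rangle=2\langle\mathbf X,\mathbf S\rangle+2r\operatorname{tr}(\mathbf P\mathbf D)\le2\langle\mathbf X,\mathbf S\rangle+2r^2.$$

Taking traces in (5) gives $\mathbb E\langle\mathbf X,\mathbf S\rangle=-r\ell$. It follows that

$$\mathbb E\langle\hat{\mathbf P}-\mathbf P,\mathbf T\rangle\ge2r(\ell-r). \tag{6}$$

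Next we bound the second moment of $\mathbf T$. Its $r$ summands are independent and centered, and centering does not increase a second moment. Thus

$$\mathbb E\|\mathbf T\|_{\rm F}^2\le\sum_{j=1}^r\mathbb E\|\mathbf s_j\mathbf x_j^\top+\mathbf x_j\mathbf s_j^\top\|_{\rm F}^2=2\sum_{j=1}^r\mathbb E\Big[\|\mathbf s_j\|_2^2\|\mathbf x_j\|_2^2+(\mathbf s_j^\top\mathbf x_j)^2\Big].$$

Put $L=\mathbb E\|\mathbf x_j\|_2^2=m/2+2\ell/7$. By independence, Lemma 1 and $0\le\mathbf X_{ij}\le1$,

$$\mathbb E\big[\|\mathbf s_j\|_2^2\|\mathbf x_j\|_2^2\big]\le\sum_{i>m}\mathbb E\Big[\mathbf S_{ij}^2\Big(1+\sum_{h\ne i}\mathbf X_{hj}^2\Big)\Big]\le\ell J(1+L),$$

$$\mathbb E(\mathbf s_j^\top\mathbf x_j)^2=\ell^2+\sum_{i>m}\operatorname{Var}(\mathbf S_{ij}\mathbf X_{ij})\le\ell^2+\ell J.$$

Since $J\ge40$, these bounds give $\mathbb E\|\mathbf T\|_{\rm F}^2\le2r\ell J(L+2+\ell/40)$. By (6) and the Cauchy–Schwarz inequality,

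$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm F}^2\ \ge\ \frac{4r^2(\ell-r)^2}{\mathbb E\|\mathbf T\|_{\rm F}^2}\ \ge\ \frac{2r(\ell-r)^2}{\ell J(L+2+\ell/40)}. \tag{7}$$

It remains to insert the values. From $n\ge100r$ and $m\le n/2\le\ell$, we get $\ell-r\ge0.98\,\ell$ and

$$L+2+\frac\ell{40}\le\Big(\frac14+\frac17+\frac1{50}+\frac1{80}\Big)n\le0.426\,n.$$

Here we used that $m/2+(2/7+1/40)\ell$ increases with $m$ when $m+\ell=n$. The right side of (7) is therefore at least $4.5\,r\ell/(nJ)$. Moreover, $J\le45+20\sigma^2/(mp)$ and $m\ell\ge3n^2/16$, so

$$\frac{nJ}{\ell}\le90+\frac{320}{3}\cdot\frac{\sigma^2}{np}\le108\Big(1+\frac{\sigma^2}{np}\Big).$$

As $108/4.5=24$, this proves (2).

**For operator norm.** Let $R=\mathbb E\|\mathbf P-\mathbb E[\mathbf P\mid\mathbf A]\|_{\rm F}^2$. The posterior mean is an estimator, so (2) applies to $R$. Given $\mathbf A$, let $\mathbf P'$ be an independent copy of $\mathbf P$. Then $\operatorname{rank}(\mathbf P-\mathbf P')\le2r$, and $(\mathbf A,\mathbf P')$ has the same law as $(\mathbf A,\mathbf P)$. By the triangle inequality, for every estimator $\hat{\mathbf P}$,

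$$2R=\mathbb E\|\mathbf P-\mathbf P'\|_{\rm F}^2\le2r\,\mathbb E\|\mathbf P-\mathbf P'\|_{\rm op}^2\le8r\,\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm op}^2.$$

This proves (3). $\square$

## B Proof of Theorem 2

**For the perturbation bound.** This is a standard variant of Wedin's argument [10]. Write $\hat{\mathbf P}=\hat{\mathbf P}(\tilde{\mathbf A})$, $\mathbf P=\mathbf P_{\mathbf M}$ and $\varepsilon=\|\tilde{\mathbf A}-\mathbf M\|_{\rm op}$. Since $\mathbf M$ has rank $r$,

$$\|(\mathbf I-\hat{\mathbf P})\tilde{\mathbf A}\|_{\rm op}=\sigma_{r+1}(\tilde{\mathbf A})\le\varepsilon,\qquad\text{and hence}\qquad\|(\mathbf I-\hat{\mathbf P})\mathbf M\|_{\rm op}\le2\varepsilon.$$

The pseudoinverse $\mathbf M^+$ satisfies $\mathbf M\mathbf M^+=\mathbf P$ and $\|\mathbf M^+\|_{\rm op}\le1/\sigma$. Thus $\|(\mathbf I-\hat{\mathbf P})\mathbf P\|_{\rm op}\le2\varepsilon/\sigma$.

For orthogonal projections of equal rank, $\|\hat{\mathbf P}-\mathbf P\|_{\rm op}$ and $\|(\mathbf I-\hat{\mathbf P})\mathbf P\|_{\rm op}$ both equal the sine of the largest principal angle [5, Section I.5]. Together with $\operatorname{rank}(\hat{\mathbf P}-\mathbf P)\le2r$, this gives (4).

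**For the regularized matrix.** We use the following result, with its probability exponent set to 2.

**Lemma 2** (Theorem 2.1 of [4]). *Let $\mathbf G$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probabilities $p_{ij}$, and let $d=n\max_{ij}p_{ij}$. With probability at least $1-n^{-2}$, the following holds. Choose any set of at most $10n/d$ vertices and reduce the weights of their edges arbitrarily. If the resulting graph has adjacency matrix $\mathbf G'$ and maximal degree $d'$, then $\|\mathbf G'-\mathbb E\mathbf G\|_{\rm op}\lesssim\sqrt d+\sqrt{d'}$.*

We apply it to the bipartite graph on $n=n_1+n_2\le2n_1$ vertices. Here $d\le np$, so deleting the edges at $\lfloor10/p\rfloor$ vertices is allowed. Also, $\|\mathbf G'-\mathbb E\mathbf G\|_{\rm op}=\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}$.

It remains to bound $d'$. Let $t=\lfloor10/p\rfloor+1$. If $d'>12np$, then some $t$ vertices each had degree above $12np$, and so together they meet more than $6npt$ edges. For a fixed set of $t$ vertices, the number $Z$ of such edges is a sum of independent Bernoulli variables with total mean at most $npt$. Hence

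$$\mathbb P(Z>6npt)\le e^{-6npt}\,\mathbb Ee^Z\le e^{(e-7)npt}\le e^{-40n}.$$

A union bound gives $\mathbb P(d'>12np)\le2^ne^{-40n}\le n^{-2}$. Therefore $\|\mathbf A_{\rm re}-\mathbf M\|_{\rm op}\lesssim\sqrt{n_1p}$ with probability at least $1-2n^{-2}\ge1-n_1^{-1}$. $\square$
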